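# One-Pass Estimation of Amari $\alpha$-Divergence with the Minimax Exponent Using Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Wang (2026) estimate the Amari $\alpha$-divergence with random Fourier features (RFF) under a source condition of order $r<1/2$. Their error bound decays more slowly than $n^{-r}$, and their optimization guarantee is local. We determine the minimax exponent under a source condition, uniformly over kernels, dimensions and reference distributions. If the density ratio is bounded above and below, the exponent is $\min\{1/2,2r\}$ for every real $\alpha$. If the bounded ratio may vanish and $\alpha\in(0,\infty)\setminus\{2,3,\dots\}$, it is
$$\min\Big\{\frac12,\;2r,\;\frac{\alpha r}{1+r}\Big\}.$$
An estimator built from stochastic gradient runs attains both exponents up to an arbitrarily small loss. It reads each observation once, uses at most $n$ random features, and starts every run at zero. When the competing exponents exceed $1/2$, it is root-$n$ consistent and asymptotically normal. The lower bounds hold for one fixed shift-invariant kernel in each dimension, and for the Gaussian kernel in growing dimension.

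## 1. Introduction

Kernel estimators of divergences place their regularity assumptions on a critic, which is a transform of the density ratio. Neither distribution needs a smooth density, and the dimension need not enter the analysis. Random features make the resulting optimization finite-dimensional.

Wang et al. (2026) develop this approach for the Amari family. Under a Fourier source condition of order $r<1/2$ and Sobolev regularity $s>d/2$, their main error decomposition gives
$$
R^{-\gamma}+RD^{-1/2}+Rn^{-1/2}+\text{optimization error},\qquad \gamma=\frac{2r}{1-2r}\Big(1-\frac d{2s}\Big). \tag{1}
$$
Here $R$ is the radius of the critic class in a reproducing kernel Hilbert space (RKHS), and $D$ is the number of features. We have omitted a smoothing bias and factors that grow with the frequency window. The best radius yields the exponent $\gamma/(2+2\gamma)<r$, so (1) never gives the parametric rate. The optimization error is controlled only while the iterates remain near the optimum.

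Other kernel analyses also leave the regime $r<1/2$ unresolved. They impose an entropy condition on the critic class (Nguyen et al., 2010), require the centered ratio to belong to the RKHS (Ribero et al., 2026), or state rates for smooth positive densities (Bach, 2026). A first-order bias correction leaves the squared $L^2$ error of the critic. Without assumptions on eigenvalue decay, the standard bound for that error is $n^{-2r/(1+2r)}$, which is parametric only at $r=1/2$.

We remove the variance of the critic from the bias of the estimate. The main step decomposes the critic's error into a centered fluctuation and a remainder of the size of the approximation error. Products of independent critics then cancel the fluctuation to high order. Two difficulties arise. A general kernel smoother has no useful supremum-norm bound, which obstructs a direct expansion of a nonlinear fit. Also, the derivatives of $t^\alpha$ can be singular at zero. We treat the first by linearizing the link near a pilot, and the second by refitting on nested regions where the ratio is small.

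**Contributions.** (i) We prove dimension-free risk bounds without a Sobolev, bandlimit, eigenvalue or curvature assumption (Theorem 4.1). For a positive critic and a ratio bounded above and below, they double the exponent in (1), up to the parametric limit. (ii) We identify the additional exponent $\alpha r/(1+r)$ caused by a vanishing ratio. (iii) We prove lower bounds with the same exponents for all estimators (Theorem 4.2). (iv) The upper bounds concern the output of a one-pass algorithm, so they include its optimization error. Appendix A discusses earlier work and the techniques we borrow.

## 2. Background

### 2.1. Amari $\alpha$-Divergence

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ on a measurable space $\mathcal X$, with $\rho=dP/dQ$. The target is
$$
\mathcal D_\alpha=\int\phi(\rho)\,dQ-\phi(1),\qquad \phi(t)=\frac{t^\alpha}{\alpha(\alpha-1)}.
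$$
For the two Kullback–Leibler (KL) divergences, we take $\phi(t)=t\log t$ at $\alpha=1$ and $\phi(t)=-\log t$ at $\alpha=0$. In every case $\phi''(t)=t^{\alpha-2}$.

### 2.2. RFF and Kernel Methods

Let $k(x,x')=\mathbb E_\omega[\chi(x,\omega)\chi(x',\omega)]$, where $\chi$ is measurable and $|\chi|\le1$. Cosines with random frequency and phase represent every continuous shift-invariant kernel in this way, up to a constant factor (Rahimi & Recht, 2007). The RKHS $\mathcal H_k$ consists of the functions $g=\mathbb E_\omega[c(\omega)\chi(\cdot,\omega)]$, and $\|g\|_{\mathcal H_k}$ is the smallest $L^2$ norm of such a coefficient $c$ (Bach, 2017). Independent draws $\omega_1,\dots,\omega_D$ give
$$
\psi(x)=D^{-1/2}\big(\chi(x,\omega_1),\dots,\chi(x,\omega_D)\big)^\top,\qquad\|\psi(x)\|\le1.
$$

### 2.3. The Model

Fix $B>1$, $M>0$ and $0<r\le1/2$. Fix also a known link $G\in C^\infty(\mathbb R)$ with $0<\ell\le G'\le1$, each of whose higher derivatives is bounded.

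**Assumption 2.1** (Source condition). We have $0\le\rho\le B$ and $\rho=G(f)$, where
$$
\inf_{g\in\mathcal H_k}\big\{\|f-g\|_{L^2(Q)}^2+\lambda\|g\|_{\mathcal H_k}^2\big\}\le M^2\lambda^{2r}\qquad\text{for all }\lambda>0. \tag{2}
$$

The identity link puts the condition on the ratio itself. Proposition 4.4 covers power and exponential links and relates (2) to the assumptions behind (1). We distinguish two cases.

- **Regular case.** Either $\rho$ takes values in $\mathcal I=[\rho_-,B]$ for a fixed $\rho_-\in(0,1)$ and $\alpha\in\mathbb R$, or $\mathcal I=[0,B]$ and $\alpha\in\{2,3,\dots\}$. Thus $\phi$ is smooth on $\mathcal I$.
- **Singular case.** No positive lower bound on $\rho$ is assumed, and $\alpha\in(0,\infty)\setminus\{2,3,\dots\}$.

Bounds on $\rho$ are required $Q$-almost everywhere, and we choose versions for which they hold everywhere. In the upper bounds, $C$ depends only on $(\alpha,r,M,B,\rho_-,G)$ and on the parameter $\delta$ below. It does not depend on $\mathcal X,k,P,Q,n$ or $D$.

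## 3. Method

Fix $\delta\in(0,1/2]$ and set
$$
\varepsilon=n^{-\delta/5},\qquad K=\lceil10/\delta\rceil,\qquad m=\Big\lfloor\frac{n}{(K+1)^{K+3}\log n}\Big\rfloor .
$$
Then $\varepsilon^{K/2}\le1/n$. We assume that $n$ exceeds a sufficiently large constant, and return zero otherwise. The features are drawn once. Objects called independent are built from disjoint sets of observations. Write $[u]_t$ for the projection of $u$ onto $[-t,t]$.

**One run.** The inputs are a set $A\subset\mathcal X$, a scale $\tau\in(0,B]$ and a function $S(x,h)$. With $\eta=\varepsilon^4\tau$ and $m$ unused pairs $(X_t,Y_t)$, compute
$$
w_1=0,\qquad w_{t+1}=w_t+\eta\big\{1_A(X_t)\psi(X_t)-1_A(Y_t)\,S\big(Y_t,w_t^\top\psi(Y_t)\big)\psi(Y_t)\big\}. \tag{3}
$$
The output is $m^{-1}\sum_{t=1}^mw_t^\top\psi$.

**Recursive correction of the link.** Keep $(A,\tau)$ fixed. The critic of depth zero is $U=0$. Given independent critics $U_0,\dots,U_K$ of depth $q$, define
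$$
\begin{aligned}
N(\cdot,u)&=G(U_0+[u]_\varepsilon)-G(U_0)-G'(U_0)[u]_\varepsilon,\\
\widehat N&=\sum_{p=2}^K\frac{G^{(p)}(U_0)}{p!}\prod_{i=1}^p[U_i-U_0]_\varepsilon,\\
S(x,h)&=G(h)-N\big(x,h-U_0(x)\big)+\widehat N(x).
\end{aligned} \tag{4}
$$
The output of (3) with this $S$ is a critic of depth $q+1$. The slope of $S(x,\cdot)$ equals $G'(U_0(x))$ within distance $\varepsilon$ of $U_0(x)$, and equals $G'$ elsewhere. Each run is therefore stochastic gradient descent (SGD) on a convex objective.

From $K+1$ independent critics of depth $K$, form the *ratio estimate*
$$
V=G(U_0)+G'(U_0)[U_1-U_0]_\varepsilon+\widehat N. \tag{5}
$$

**Levels.** Let $\tau_j=B\varepsilon^{j/4}$ and $A_0=\mathcal X$. At level $j=0,\dots,J-1$, compute independent ratio estimates $V_0,\dots,V_K$ with $(A,\tau)=(A_j,\tau_j)$.

- In the regular case, take $J=1$ and $A_1=\emptyset$. Let $v$ be the projection of $V_0$ onto $\mathcal I$.
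- In the singular case, let $J$ be the first index with $\tau_J\le\tau_*:=\max\{n^{-r/(1+r)},D^{-r}\}$. Put $A_{j+1}=A_j\cap\{V_0\le\tau_{j+1}\}$ and $v=\min\{V_0,2\tau_j\}$.

On $A_j\setminus A_{j+1}$, set $u_i=[V_i-v]_{\varepsilon\tau_j}$ and $c_p=\phi^{(p)}(v)/p!$, and define
$$
F_P=\sum_{p=1}^Kc_p\sum_{i=1}^p\ \prod_{\substack{1\le i'\le p\\ i'\ne i}}u_{i'},\qquad
F_Q=c_0-vF_P-\sum_{p=2}^K(p-1)c_p\prod_{i=1}^pu_i. \tag{6}
$$
On $A_J$, set $F_P=F_Q=v=0$.

**Evaluation.** Each level uses at most $(K+1)^{K+2}$ runs. Since $\tau_*\ge n^{-1/3}$, we have $J\le K$ for large $n$. Training thus uses at most $n/\log n$ pairs. With the remaining $n'$ pairs, output
$$
\widehat{\mathcal D}=\frac1{n'}\sum_i\{F_P(X_i)+F_Q(Y_i)\}-\phi(1). \tag{7}
$$

## 4. Theoretical Analysis

### 4.1. Upper and Lower Bounds

**Theorem 4.1** (Dimension-free risk bound). *Under Assumption 2.1, for all $n,D\ge1$, the regular case satisfies*
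$$
\mathbb E|\widehat{\mathcal D}-\mathcal D_\alpha|\le C\big(n^{-1/2}+n^{\delta-2r}+D^{-2r}\big), \tag{8}
$$
*and the singular case satisfies*
$$
\mathbb E|\widehat{\mathcal D}-\mathcal D_\alpha|\le Cn^{-1/2}+Cn^\delta\big(n^{-2r}+n^{-\alpha r/(1+r)}+D^{-r\min\{\alpha,2\}}\big). \tag{9}
$$
*The expectation is over the samples and the features. If $D=D_n$ and all terms after the first in the applicable bound are $o(n^{-1/2})$, then*
$$
\sqrt n(\widehat{\mathcal D}-\mathcal D_\alpha)\Rightarrow\mathcal N\Big(0,\ \operatorname{Var}_P[\phi'(\rho)]+\operatorname{Var}_Q[\phi(\rho)-\rho\phi'(\rho)]\Big). \tag{10}
$$

The variance in (10) is the usual efficiency benchmark for two-sample functionals (Berrett & Samworth, 2023).

**Theorem 4.2** (Minimax lower bound). *Consider either of the following settings:*

*(a) $\mathcal X=\mathbb R^d$ for any fixed $d$, and $k$ has spectral density proportional to $(1+\|\omega\|)^{-d}\log^{-2}(e+\|\omega\|)$;*

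*(b) $\mathcal X=\mathbb R^{n^2}$ and $k(x,x')=\frac12\exp(-\|x-x'\|^2/2)$.*

*There is an $M_0$ such that, for $M\ge M_0$, every $\delta>0$, some $c>0$ and all large $n$,*
$$
\inf_{\widetilde{\mathcal D}}\sup_{P,Q}\mathbb E|\widetilde{\mathcal D}-\mathcal D_\alpha|\ge c
\begin{cases}
n^{-1/2}+n^{-2r-\delta}&\text{in the regular case},\\
n^{-1/2}+n^{-2r-\delta}+n^{-\alpha r/(1+r)-\delta}&\text{in the singular case}.
\end{cases}
$$
*The infimum is over all estimators, and the supremum is over the corresponding model of Section 2.3.*

Taking $D=n$ in Theorem 4.1 shows that the minimax exponent, uniformly over kernels and sample spaces, is
$$
\theta=\min\{\tfrac12,2r\}\quad\text{(regular)},\qquad
\theta=\min\Big\{\tfrac12,2r,\frac{\alpha r}{1+r}\Big\}\quad\text{(singular)}. \tag{11}
$$
The following subsections give the components of the upper bound. Appendix D assembles them, and Appendix E proves Theorem 4.2.

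### 4.2. Function and Feature Approximation

The features enter the proof only through $\|\psi\|\le1$ and the quantity
$$
\mathcal A(\lambda)=\min_{w\in\mathbb R^D}\big\{\|f-w^\top\psi\|_{L^2(Q)}^2+\lambda\|w\|^2\big\}.
$$

**Lemma 4.3** (Feature approximation). $\mathbb E\mathcal A(\lambda)\le M^2(\lambda+1/D)^{2r}$.

**Proposition 4.4** (Sufficient conditions).

*(i) Suppose $k$ is shift-invariant, $\widehat f=\hat k^{\,r}\widehat\xi$ with $\xi\in L^2(\mathbb R^d)$, and $Q$ has a bounded density. Then (2) holds.*

*(ii) Suppose $f$ is bounded and, for all large $R$, some $g_R$ satisfies $\|g_R\|_{\mathcal H_k}\le R$ and $\|f-g_R\|_\infty\le CR^{-\gamma}$. Then (2) holds for every $Q$, with $2r$ replaced by $\gamma/(1+\gamma)$.*

*(iii) Suppose $\rho\in[\rho_-,B]$, and (2) holds for $\log\rho$ or for a positive power of $\rho$. Then Assumption 2.1 holds for a suitable $G$ and $M$.*

The Fourier condition in (i) is Assumption 4.2 of Wang et al., and the hypothesis of (ii) is their bound (18). Their objective is $\mathbb E_P|f|^a-\mathbb E_Q|f|^b$, with $\alpha=b/(b-a)$. Its nonnegative maximizer is $(a\rho/b)^{1/(b-a)}$, so (iii) covers every pair $0<a<b$. Proofs are in Appendix B.

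### 4.3. Optimization Error via an Auxiliary Linear Process

Condition on the features and fix $(A,\tau)$. Let $\nu=Q|_A$, with $L^2$ norm $\|\cdot\|_\nu$. For a random variable $W$, write $|W|_K=(\mathbb E|W|^K)^{1/K}$. Put
$$
\Theta=\int\rho^21\{\rho>2\tau\}\,d\nu,\qquad\beta^2=\mathcal A\Big(\frac1{\eta m}\Big)+\Theta+\frac1n. \tag{12}
$$

**Definition 4.5** (Admissible fluctuation). A random function $Z$ is *admissible* if, for every $x$ and every deterministic $g\in L^2(\nu)$,
$$
\mathbb EZ(x)=0,\qquad|Z(x)|_K\le C\varepsilon^2\tau,\qquad\Big|\int gZ\,d\nu\Big|_K\le C\sqrt{\tau/m}\,\|g\|_\nu .
$$

**Lemma 4.6** (Decomposition of one run). *Let $\kappa:\mathcal X\to[\ell,1]$ be deterministic. Let $(S,\zeta)$ be independent of the observations used in (3). Assume that $\zeta$ is admissible, $S(\cdot,0)$ is bounded, and all difference quotients of $S(x,\cdot)$ lie in $[\ell,1]$.*

*There are random functions $Z^{(1)},\dots,Z^{(m)}$, with $|Z^{(t)}(x)|_K\le C\varepsilon^2\tau$ and admissible average $Z$, such that the output $U$ satisfies*
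$$
\mathbb E\|U-f-Z\|_\nu^2\le C\beta^2+C\max_t\mathbb E\|R_t\|_\nu^2,
$$
*where $R_t=S(\cdot,f+Z^{(t)})-\rho-\zeta-\kappa Z^{(t)}$.*

The correction (4) is designed so that each increase in depth multiplies the excess mean squared remainder by $O(\varepsilon^2)$. This gives the following result.

**Theorem 4.7** (Decomposition of the ratio estimate). *The estimate (5) can be written as $V=\rho+Z+E$, with $Z$ admissible and $\mathbb E\|E\|_\nu^2\le C\beta^2$.*

Both proofs are in Appendix C. The functions $Z$ and $E$ depend on $(P,Q)$ and on the observations used for $V$. In particular, independent estimates have independent decompositions.

### 4.4. Statistical Error Analysis

Let $\Theta_j$ and $\beta_j$ be the quantities (12) for $(A_j,\tau_j)$. Set $\Lambda_0=1$ in the regular case and $\Lambda_j=\varepsilon^{-1/2}\tau_j^{\alpha-2}$ in the singular case. Define
$$
\Upsilon_j=\int_{A_j}\rho^\alpha1\{\rho>2\tau_j\}\,dQ .
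$$
Note that $\Theta_0=\Upsilon_0=0$.

**Lemma 4.8** (Error at one level). *Conditionally on the features and the earlier levels, $\mathbb E\Theta_{j+1}\le C\beta_j^2$ and*
$$
\mathbb E\Big|\int_{A_j\setminus A_{j+1}}\{\rho F_P+F_Q-\phi(\rho)\}\,dQ\Big|
\le C\Big(\Lambda_j\beta_j^2+\frac{\Lambda_j\varepsilon\tau_j^{3/2}}{\sqrt m}+\Upsilon_j+\frac1n\Big). \tag{13}
$$

In the singular case, the sampling part of $\Lambda_j\beta_j^2$ has order $\tau_j^{\alpha-2}(n\tau_j)^{-2r}$, up to $n^\delta$. Discarding the region below scale $\tau$ costs $\tau^\alpha$. These balance at $\tau=n^{-r/(1+r)}$, which explains the third exponent in (11).

## 5. Algorithm and Design of the Estimator

**Feature budget.** The exponent $\theta-\delta$ is attained with
$$
D=\lceil n^{\theta/(2r)}\rceil\quad\text{(regular)},\qquad D=\lceil n^{\theta/(r\min\{\alpha,2\})}\rceil\quad\text{(singular)}.
$$
Both are at most $n$. The schedule of Wang et al. requires $D\gtrsim dR^2W^2n$, with $W$ the frequency window. In the regular case, the choice $D=n$ makes the tuning in Section 3 independent of $r$ and $M$.

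**Cost.** Each observation requires a bounded number of inner products in $\mathbb R^D$. Apart from storing and evaluating the features, the algorithm uses $O_\delta(nD)$ operations and $O_\delta(D)$ memory. The proof also applies to any measurable kernel with $k(x,x)\le1$ and separable RKHS. One then takes $\psi(x)=k(x,\cdot)$ and $D=\infty$, using $O_\delta(n^2)$ kernel evaluations.

**Parametric regime.** For small $\delta$ and $D=n$, the limit (10) holds in the regular case when $r>1/4$. In the singular case it holds when also $\alpha>(1+r)/(2r)$. By Theorem 4.2, root-$n$ estimation fails in general if either inequality is strictly reversed. For the KL divergence with a vanishing ratio, the exponent is $r/(1+r)$, which is only $1/3$ even at $r=1/2$.

**Example.** Let $Q$ have a bounded density, and suppose $\int|\widehat f(\omega)|^2\prod_i(1+|\omega_i|)^{2s}d\omega<\infty$ for some $s>1/4$. Choose $\hat k\propto\prod_i(1+|\omega_i|)^{-t}$ with $1<t<4s$. Proposition 4.4(i) applies with $r=\min\{1/2,s/t\}>1/4$. Thus mixed smoothness above $1/4$ gives (10) in the regular case in every dimension.

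## 6. Conclusion

Formula (11) gives the minimax exponent for the Amari divergence under a source condition, and a one-pass random-feature algorithm comes arbitrarily close to it. The results have three limitations. Outside the parametric regime, subpolynomial factors remain undetermined. The constants grow rapidly as $\delta\to0$, and we make no claim about performance at moderate sample sizes. Finally, a vanishing ratio requires a smooth bi-Lipschitz link, which among the power critics covers only $b-a=1$.

# Appendix: Detailed Proofs

## A. Extended Related Work

**Divergence estimation.** Nguyen et al. (2010) obtain the parametric rate for variational KL estimation under an entropy condition, corresponding to $s>d/2$ for Sobolev classes. Ribero et al. (2026) allow general bounded kernels, under a range condition stronger than $\rho-1\in\mathcal H_k$. Their estimation exponent is at most $1/6$. Bach (2026) gives closed-form and debiased estimators for operator-convex generators, with rates for smooth positive densities. Holzmann and Meister (2026) estimate divergences from local polynomial ratio estimates.

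When both densities are smooth, the parametric threshold $s=d/4$ appears in Krishnamurthy et al. (2014). The threshold $r=1/4$ is its counterpart for general kernels and arbitrary $Q$. Han et al. (2020) find the exponent $s/(s+d)$ for the entropy of a density that may vanish. This agrees with our KL exponent under the correspondence $r=s/d$. To our knowledge, (11) has not previously been established under a general source condition.

**Techniques.** Higher-order bias correction goes back to Robins et al. (2008) and earlier work on integral functionals. Products of independently fitted estimates are used by Newey and Robins (2018), and in Taylor expansions of arbitrary order by Koltchinskii and Li (2023). Kong and Valiant (2018) estimate polynomials in an unknown covariance without bias. Chernozhukov and Shi (2026) debias by composing updates over distinct observations.

Splitting linear SGD into bias and noise processes is standard (Bach & Moulines, 2013). Our potential argument follows Cesa-Bianchi et al. (1996) and Helmbold et al. (1999). Lemma 4.3 is the usual Monte Carlo argument; see Bach (2017) and Rudi and Rosasco (2017) for finer bounds. Moment-matching lower bounds follow Lepski et al. (1999), and treating small probabilities separately follows Jiao et al. (2015).

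The additions here are the contracting recursion (4), the decomposition of Theorem 4.7 for arbitrary kernels, and its use across scales.

## B. Proofs for Function and Feature Approximation

*Proof of Lemma 4.3.* Take $g=\mathbb E_\omega[c(\omega)\chi(\cdot,\omega)]$ with $\mathbb Ec^2=\|g\|_{\mathcal H_k}^2$, and let $w_i=c(\omega_i)/\sqrt D$. Then $\mathbb E\|w\|^2=\|g\|_{\mathcal H_k}^2$. The variable $w^\top\psi(x)$ has mean $g(x)$ and variance at most $\|g\|_{\mathcal H_k}^2/D$. Hence
$$
\mathbb E\mathcal A(\lambda)\le\|f-g\|_{L^2(Q)}^2+(\lambda+1/D)\|g\|_{\mathcal H_k}^2 .
$$
Take the infimum over $g$ and use (2). $\square$

*Proof of Proposition 4.4.* (i) Normalize $\hat k$ so that $\|g\|_{\mathcal H_k}^2=\int|\widehat g|^2/\hat k$ for the unitary Fourier transform. With $\widehat g=\hat k\widehat f/(\hat k+\lambda)$,
$$
\|f-g\|_{L^2(\mathbb R^d)}^2+\lambda\|g\|_{\mathcal H_k}^2=\int\frac{\lambda\hat k^{2r}}{\hat k+\lambda}|\widehat\xi|^2\le\lambda^{2r}\|\xi\|_{L^2}^2 .
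$$
The bound on the density of $Q$ gives (2).

(ii) For small $\lambda$, take $g_R$ with $R=\lambda^{-1/(2+2\gamma)}$. For the remaining $\lambda$, take $g=0$.

(iii) The relevant link is smooth and has positive derivative on a compact interval containing the range of the critic. Multiply the critic by a constant so that this derivative is below one. Then extend the derivative smoothly to $\mathbb R$, keeping it in a compact subinterval of $(0,1]$ and constant outside a compact set. $\square$

## C. Proofs for Optimization Error

### C.1. Basic properties

Let $Z$ be admissible, and let $W$ be a random function independent of $Z$. Conditioning on $W$ and applying Minkowski's inequality in $L^{K/2}$ gives
$$
\Big|\int gWZ\,d\nu\Big|_K\le C\sqrt{\tau/m}\,\|g\|_\nu\sup_x|W(x)|_K . \tag{14}
$$
Consequently, admissibility is preserved by products of independent admissible functions. It is also preserved by sums and by multiplication with bounded deterministic functions. We perform only a bounded number of these operations. Conditional admissibility with deterministic constants implies admissibility.

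For $t\ge\varepsilon\tau/(4B)$,
$$
\mathbb E\big[Z(x)^21\{|Z(x)|>t\}\big]\le t^{2-K}(C\varepsilon^2\tau)^K\le C\varepsilon^K\le C/n . \tag{15}
$$
Distinguishing the cases $|Z|\le|E|$ and $|Z|>|E|$, we deduce for any random function $E$ and $t\ge\varepsilon\tau/(2B)$ that
$$
\mathbb E\int(Z+E)^21\{|Z+E|>t\}\,d\nu\le4\,\mathbb E\|E\|_\nu^2+C/n . \tag{16}
$$
Finally, projection is $1$-Lipschitz, so $|u|\le t/2$ implies
$$
\big|[u+Z+E]_t-u-Z\big|\le|E|+|Z|\,1\{|Z|>t/2\}. \tag{17}
$$

We also use Rosenthal's inequality (Hall & Heyde, 1980, Theorem 2.12). For martingale differences $\Delta_t$ and $K\ge2$, it states that
$$
\mathbb E\Big|\sum_t\Delta_t\Big|^K\le C_K\,\mathbb E\Big(\sum_t\mathbb E[\Delta_t^2\mid\text{past}]\Big)^{K/2}+C_K\sum_t\mathbb E|\Delta_t|^K .
$$

### C.2. Proof of Lemma 4.6

**The auxiliary process.** Put $\rho^\flat=\min\{\rho,2\tau\}$, $\rho^\sharp=\rho-\rho^\flat$ and $\pi=\rho^\flat/\rho$, with $\pi=1$ where $\rho=0$. Using the same observations as (3), define $z_1=0$, $Z^{(t)}=z_t^\top\psi$ and
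$$
z_{t+1}=z_t+\eta\Big\{(1_A\pi\psi)(X_t)-\big(1_A(\rho^\flat+\zeta+\kappa Z^{(t)})\psi\big)(Y_t)\Big\}.
$$
Let $\mathbb E_t$ denote expectation given $(S,\zeta)$ and the pairs before time $t$. With $\Sigma=\int\kappa\psi\psi^\top d\nu$ and $\mu=\int\zeta\psi\,d\nu$, we have
$$
z_{t+1}=(I-\eta\Sigma)z_t-\eta\mu+\eta\xi_t,\qquad\mathbb E_t\xi_t=0 .
$$
The matrix $\Sigma$ is deterministic, $0\preceq\Sigma\preceq I$, and $\|y^\top\psi\|_\nu^2\le y^\top\Sigma y/\ell$ for every vector $y$.

Set $T_i(\sigma)=\eta\sum_{s=0}^{i-1}(1-\eta\sigma)^s$. For $i\le m$ and $\sigma\in[0,1]$,
$$
0\le\sigma T_i(\sigma)\le1,\qquad\sigma T_i(\sigma)^2\le\eta m. \tag{18}
$$
Solving the recursion gives
$$
z_t=-T_{t-1}(\Sigma)\mu+\eta\sum_{s<t}(I-\eta\Sigma)^{t-1-s}\xi_s . \tag{19}
$$
In particular, $\mathbb Ez_t=0$.

**A martingale bound.** Let $L=\max_{t\le m}\sup_x|Z^{(t)}(x)|_K$, which is finite by induction on $t$. We have $\pi\rho\le2\tau$ and $|(\rho^\flat+\zeta+\kappa Z^{(t)})(x)|_K\le C\tau+L$. For deterministic $y$, Minkowski's inequality and $\tau\le B$ therefore give
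$$
\begin{aligned}
\big|\mathbb E_t(y^\top\xi_t)^2\big|_{K/2}&\le C(\tau+L^2)\|y^\top\psi\|_\nu^2,\\
\mathbb E|y^\top\xi_t|^K&\le C(\tau+L^K)\|y\|^{K-2}\|y^\top\psi\|_\nu^2 .
\end{aligned}
$$
For deterministic vectors $y_s$, write $\sigma_2^2=\sum_s\|y_s^\top\psi\|_\nu^2$ and $\sigma_\infty=\max_s\|y_s\|$. Rosenthal's inequality, with $x^{1-2/K}x'^{\,2/K}\le x+x'$ for $x,x'\ge0$, yields
$$
\Big|\sum_sy_s^\top\xi_s\Big|_K\le C\big\{\sqrt\tau\,\sigma_2+\sigma_\infty+L(\sigma_2+\sigma_\infty)\big\}. \tag{20}
$$

**Pointwise moments.** Multiply (19) by $\psi(x)^\top$. The first term is $-\int\zeta\,y^\top\psi\,d\nu$ with $y=T_{t-1}(\Sigma)\psi(x)$. By (18), $\|y^\top\psi\|_\nu^2\le\eta m/\ell$. Admissibility of $\zeta$ bounds its $K$-norm by $C\sqrt{\tau\eta}$.

For the second term, take $y_s=\eta(I-\eta\Sigma)^{t-1-s}\psi(x)$ in (20). Here $\sigma_\infty\le\eta$, and summing a geometric series gives $\sigma_2^2\le\eta/\ell$. Thus
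$$
L\le C(\sqrt{\tau\eta}+\eta+L\sqrt\eta).
$$
For large $n$ the last term can be absorbed, so $L\le C\varepsilon^2\tau$.

**Integrated moments.** Let $\|g\|_\nu=1$ and $\mathbf g=\int g\psi\,d\nu$. Since $(\mathbf g^\top y)^2\le y^\top\Sigma y/\ell$ for all $y$, we can write $\mathbf g=\Sigma^{1/2}\mathbf g'$ with $\|\mathbf g'\|^2\le1/\ell$. Averaging (19) gives
$$
\int gZ\,d\nu=-\int\zeta\,y^\top\psi\,d\nu+\sum_{s<m}y_s^\top\xi_s,
$$
where $y=m^{-1}\sum_{t\le m}T_{t-1}(\Sigma)\mathbf g$ and $y_s=m^{-1}T_{m-s}(\Sigma)\mathbf g$. By (18),
$$
\|y^\top\psi\|_\nu\le C,\qquad\sigma_2^2\le C/m,\qquad\sigma_\infty^2\le C\eta/m .
$$
Admissibility of $\zeta$ and (20) bound the $K$-norm of both terms by $C\sqrt{\tau/m}$. Hence $Z$ is admissible.

**The remainder.** Let $w_*$ attain $\mathcal A(1/(\eta m))$. Put
$$
g_*=w_*^\top\psi,\qquad d_t=w_t-z_t-w_*,\qquad e_t=w_t^\top\psi-f-Z^{(t)} .
$$
Then $d_t^\top\psi=e_t+f-g_*$. For a function $\kappa_t$ with values in $[\ell,1]$, we have $S(\cdot,w_t^\top\psi)=S(\cdot,f+Z^{(t)})+\kappa_te_t$. Subtracting the two recursions gives
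$$
d_{t+1}-d_t=\eta\Big\{\big(1_A(1-\pi)\psi\big)(X_t)-\big(1_A(\rho^\sharp+R_t+\kappa_te_t)\psi\big)(Y_t)\Big\}.
$$
The conditional mean of this increment is $-\eta\int(R_t+\kappa_te_t)\psi\,d\nu$. Since $(1-\pi)^2\rho\le\rho^\sharp$ and $(\rho^\sharp)^2\le B\rho^\sharp$, its conditional second moment is at most
$$
C\eta^2\Big(\int\rho^\sharp d\nu+\|R_t\|_\nu^2+\|e_t\|_\nu^2\Big).
$$
Also $\eta\int\rho^\sharp d\nu\le\eta\Theta/(2\tau)\le\Theta$. Expanding the square and using Young's inequality, we obtain for large $n$
$$
\mathbb E_t\|d_{t+1}\|^2\le\|d_t\|^2-\eta\ell\|e_t\|_\nu^2+C\eta\big(\|R_t\|_\nu^2+\|f-g_*\|_\nu^2+\Theta\big).
$$
Take expectations, sum over $t\le m$, and divide by $\eta\ell m$. Because $d_1=-w_*$ and $U-f-Z=m^{-1}\sum_te_t$, Jensen's inequality proves the lemma. $\square$

### C.3. Proof of Theorem 4.7

We first show by induction that a critic of depth $q\le K$ has the form $f+Z+E$ with $Z$ admissible, and that $\mathcal E_q=\mathbb E\|E\|_\nu^2$ satisfies
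$$
\mathcal E_{q+1}\le C(\beta^2+\varepsilon^2\mathcal E_q). \tag{21}
$$
At depth zero, take $Z=0$ and $E=-f$. Since $|f|\le(B+|G(0)|)/\ell$, we have $\mathcal E_0\le C$.

Write $U_i=f+Z_i+E_i$ for the critics in (4). Let $u=f-U_0$ and $\Gamma=\{|u|\le\varepsilon/2\}$. By (16),
$$
\frac{\varepsilon^2}4\,\mathbb E\nu(\Gamma^c)\le\mathbb E\int_{\Gamma^c}u^2d\nu\le C(\mathcal E_q+1/n). \tag{22}
$$
Condition on the observations used for $U_0$. Take $\kappa=G'(U_0)$ and
$$
\zeta=1_\Gamma\sum_{p=2}^K\frac{G^{(p)}(U_0)}{p!}\Big\{\prod_{i=1}^p(u+Z_i)-u^p\Big\}.
$$
Expanding the products shows that $\zeta$ is admissible. Since $S(\cdot,f)=\rho+\widehat N-N(\cdot,u)$, the residual in Lemma 4.6 is $R_t=R_t'+R''$, where
$$
R_t'=S(\cdot,f+Z^{(t)})-S(\cdot,f)-\kappa Z^{(t)},\qquad R''=\widehat N-N(\cdot,u)-\zeta .
$$

We always have $|R_t'|\le|Z^{(t)}|$. On $\Gamma$, the term $R'_t$ vanishes if $|Z^{(t)}|\le\varepsilon/2$, because both arguments lie in the interval where $S$ has slope $\kappa$. The bound (15) uses only pointwise moments and so applies to $Z^{(t)}$. Hence
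$$
\mathbb E\|R_t'\|_\nu^2\le C\varepsilon^4\nu(\Gamma^c)+C/n .
$$

Off $\Gamma$, we have $|R''|\le C\varepsilon^2$. On $\Gamma$, Taylor's theorem gives
$$
R''=\sum_{p=2}^K\frac{G^{(p)}(U_0)}{p!}\Big\{\prod_{i=1}^p[u+Z_i+E_i]_\varepsilon-\prod_{i=1}^p(u+Z_i)\Big\}+O(\varepsilon^{K+1}).
$$
Replace the factors one at a time. Each resulting term contains one difference controlled by (17). It also contains at least one other factor, and these factors are independent of the difference and of each other, with second moments at most $C\varepsilon^2$. By (15),
$$
\mathbb ER''(x)^2\le C\varepsilon^2\,\mathbb EE_1(x)^2+C/n\qquad(x\in\Gamma). \tag{23}
$$
Thus, conditionally, $\mathbb E\|R_t\|_\nu^2\le C\{\varepsilon^4\nu(\Gamma^c)+\varepsilon^2\mathcal E_q+1/n\}$. Apply Lemma 4.6, remove the conditioning, and use (22). This proves (21). After $K$ steps,
$$
\mathcal E_K\le C(\beta^2+\varepsilon^{2K})\le C\beta^2 .
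$$

Now use the same notation for the depth-$K$ critics in (5). The function $Z=1_\Gamma G'(U_0)Z_1+\zeta$ is admissible. On $\Gamma$,
$$
V-\rho-Z=G'(U_0)\big([u+Z_1+E_1]_\varepsilon-u-Z_1\big)+R''.
$$
By (15), (17) and (23), this contributes at most $C\beta^2$ to $\mathbb E\|V-\rho-Z\|_\nu^2$. Off $\Gamma$, we have $Z=0$ and $|V-\rho|\le|u|+C\varepsilon\le C|u|$. The bound (22) completes the proof. $\square$

## D. Proofs for Statistical Error Analysis

### D.1. Proof of Lemma 4.8

Drop the index $j$ from $\tau,\beta,\Theta,\Lambda$, and put $\nu=Q|_{A_j}$. Theorem 4.7 and (16) show that
$$
\Xi=\int(\rho-V_0)^21\{|\rho-V_0|>\varepsilon\tau/2\}\,d\nu\quad\text{satisfies}\quad\mathbb E\Xi\le C\beta^2 .
$$
On $A_{j+1}\cap\{\rho>2\tau_{j+1}\}$, we have $\rho-V_0\ge\rho/2>\varepsilon\tau/2$. Hence $\Theta_{j+1}\le4\Xi$, which is the first claim.

Let $\Omega=A_j\setminus A_{j+1}$, $u=\rho-v$, and
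$$
\Gamma=\Omega\cap\{|\rho-V_0|\le\varepsilon\tau/2,\ \rho\le2\tau\}.
$$
On $\Omega$, we have $|u|\le|\rho-V_0|$ if $\rho\le2\tau$. Otherwise both $|u|$ and $\varepsilon\tau$ are at most $\rho$. It follows that
$$
|u|\le\varepsilon\tau/2\ \text{ on }\Gamma,\qquad\int_{\Omega\setminus\Gamma}(u^2+\varepsilon^2\tau^2)\,d\nu\le C(\Xi+\Theta). \tag{24}
$$
In the singular case, $\varepsilon^{1/4}\tau\le v\le2\tau$ on $\Omega$, and $|c_p|\le Cv^{\alpha-p}$ for $p\ge2$. In both cases, therefore,
$$
|c_p|(\varepsilon\tau)^{p-2}\le C\Lambda\qquad(2\le p\le K). \tag{25}
$$

**Outside $\Gamma$.** On $\Omega$ we have
$$
|\phi(\rho)-\phi(v)-\phi'(v)u|\le C\Lambda u^2+\rho^\alpha1\{\rho>2\tau\}.
$$
In the regular case this is Taylor's theorem. In the singular case with $\alpha>2$, the left side is at most $\max\{\rho,v\}^{\alpha-2}u^2/2$. For $0<\alpha<2$, it equals $v^\alpha\{\phi(t)-\phi(1)-\phi'(1)(t-1)\}$ with $t=\rho/v$, and the braces are at most $C(t-1)^2$ for all $t\ge0$.

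By (6) and (25), the remaining terms of $\rho F_P+F_Q$ are bounded by $C\Lambda(\varepsilon\tau|u|+\varepsilon^2\tau^2)$. Thus (24) bounds the contribution of $\Omega\setminus\Gamma$ to (13) by $C(\Lambda\beta^2+\Upsilon_j)$.

**On $\Gamma$.** Put $\Delta_i=u_i-u$. Substituting into (6) gives the identity
$$
\rho F_P+F_Q=\sum_{p=0}^Kc_pu^p-\sum_{p=2}^Kc_p\sum_{\substack{I\subset\{1,\dots,p\}\\|I|\ge2}}(|I|-1)\,u^{p-|I|}\prod_{i\in I}\Delta_i . \tag{26}
$$
Indeed, the coefficient of $c_pu^{p-|I|}\prod_{i\in I}\Delta_i$ is $(p-|I|)-(p-1)=1-|I|$.

The first sum differs from $\phi(\rho)$ by at most $C\varepsilon^{3(K+1)/4}\le C/n$. In the singular case this uses $|u|/v\le\varepsilon^{3/4}/2$.

Condition on the observations used for $V_0$, and write $V_i=\rho+Z_i+E_i$. Put $E_i'=1_\Gamma(\Delta_i-Z_i)$. On $\Gamma$ we have $|\Delta_i|\le2\varepsilon\tau$. Together with (15) and (17), this gives
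$$
\sup_x|E_i'(x)|_K\le C\varepsilon\tau,\qquad\mathbb E\|E_i'\|_\nu^2\le C\beta^2 .
$$
Each term in the second sum of (26), restricted to $\Gamma$, has the form $W\Delta_i\Delta_{i'}$ with $i\ne i'$. Here $W$ is supported on $\Gamma$, is independent of the copies $i$ and $i'$, and satisfies $|W|\le C\Lambda$ by (25). Split
$$
W\Delta_i\Delta_{i'}=WZ_i\Delta_{i'}+WE_i'Z_{i'}+WE_i'E_{i'}' .
$$
Apply (14) to the first two terms and Cauchy–Schwarz to the third. The result is
$$
\mathbb E\Big|\int W\Delta_i\Delta_{i'}\,d\nu\Big|\le C\Lambda\big(\varepsilon\tau\sqrt{\tau/m}+\beta^2\big).
$$
There are boundedly many terms, so (13) follows. $\square$

### D.2. Proof of Theorem 4.1

Given the features and training observations, the bias of (7) is
$$
\mathcal B=\int\{\rho F_P+F_Q-\phi(\rho)\}\,dQ .
$$
Let $\bar\beta_j^2=\{(\varepsilon^4\tau_jm)^{-1}+D^{-1}\}^{2r}$. This increases with $j$ and is at least $1/(Bn)$. Lemmas 4.3 and 4.8, with induction over at most $K$ levels, give
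$$
\mathbb E\beta_j^2+\mathbb E\Theta_{j+1}\le C\bar\beta_j^2\qquad(j<J). \tag{27}
$$

**Bias in the regular case.** Equations (13) and (27) give
$$
\mathbb E|\mathcal B|\le C(n^{\delta-2r}+D^{-2r})+C\sqrt{\varepsilon\log n/n}. \tag{28}
$$

**Bias in the singular case.** Put $\varrho=n^{-2r}+n^{-\alpha r/(1+r)}+D^{-r\min\{\alpha,2\}}$, so that $\tau_*^\alpha\le\varrho$. For $j<J$, we have $\tau_*\le\tau_j\le B$. Bounding each power of $\tau_j$ at the appropriate endpoint gives
$$
\Lambda_j\bar\beta_j^2\le C\varepsilon^{-9/2}(\log n)\big(\tau_j^{\alpha-2-2r}n^{-2r}+\tau_j^{\alpha-2}D^{-2r}\big)\le C\varepsilon^{-9/2}(\log n)\,\varrho .
$$
Split $\{\rho>2\tau_j\}$ into the sets $\{2\tau_{i+1}<\rho\le2\tau_i\}$, $i<j$. On the $i$th set, $\rho^\alpha\le C\Lambda_i\rho^2$. Since $A_j\subset A_{i+1}$,
$$
\Upsilon_j\le C\sum_{i<j}\Lambda_i\Theta_{i+1}\qquad(j\le J).
$$
Next, $n^{-1/2}\le\varepsilon^{1/4}\tau_*\le\tau_J\le\tau_*$. The discarded region therefore contributes
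$$
\int_{A_J}|\phi(\rho)|\,dQ\le C(\log n)(\tau_J^\alpha+\Upsilon_J),
$$
where the logarithm is needed only for $\alpha=1$.

The second term of (13) equals $\varepsilon^{1/2}\tau_j^{\alpha-1/2}m^{-1/2}$. If $\alpha\ge1/2$, it is at most $C\sqrt{\varepsilon\log n/n}$. If $\alpha<1/2$, it is at most $\tau_*^\alpha(m\tau_*)^{-1/2}\le C\varrho$. Summing over the levels and using $\varepsilon^{-9/2}\log^2n\le Cn^\delta$ yields
$$
\mathbb E|\mathcal B|\le Cn^\delta\varrho+C\sqrt{\varepsilon\log n/n}. \tag{29}
$$
The last term in (28) and (29) is $o(n^{-1/2})$.

**Evaluation error.** By (25), on $A_j\setminus A_{j+1}$,
$$
|F_P-\phi'(v)|+|F_Q-\phi(v)+v\phi'(v)|\le C\Lambda_j\varepsilon\tau_j . \tag{30}
$$
In the regular case, and in the singular case with $\alpha>1$, the right side is at most $C\sqrt\varepsilon$. Both $F_P$ and $F_Q$ are then bounded, so the conditional standard deviation of (7) is at most $Cn^{-1/2}$.

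In the singular case with $\alpha\le1$, we have $|F_P|+|F_Q|\le C\tau_J^{\alpha-1}\log n$. Since $\tau_J\ge n^{-1/2}$, the conditional standard deviation is at most $C\tau_J^\alpha\log n\le Cn^\delta\varrho$. This proves (8) and (9).

**Asymptotic normality.** The additional hypothesis gives $\mathbb E|\mathcal B|=o(n^{-1/2})$. It also forces $D\to\infty$, and $\alpha>1$ in the singular case. Since $\delta\le1/2$ and $\tau_j\ge n^{-1/3}$ for $j<J$, we have $\max_{j<J}\bar\beta_j\to0$.

By (24) and (27), the expected integral of $(v-\rho)^2$ over $\mathcal X\setminus A_J$ tends to zero. In the singular case the same holds over $A_J$, where the integral is at most $4\tau_J^2+\Theta_J$.

The functions $\phi'(t)$ and $\phi(t)-t\phi'(t)$ are uniformly continuous on a fixed compact interval containing $v$ and $\rho$. In the singular case both vanish at zero. With (30), this gives
$$
\mathbb E\|F_P-\phi'(\rho)\|_{L^2(P)}^2+\mathbb E\|F_Q-\phi(\rho)+\rho\phi'(\rho)\|_{L^2(Q)}^2\to0 .
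$$
We may therefore replace $F_P$ and $F_Q$ by these limits in the centered evaluation average, at a cost of $o(n^{-1/2})$ in $L^2$. Since $n'/n\to1$, the central limit theorem proves (10). $\square$

## E. Proof of Theorem 4.2

We construct distributions on $2N+1$ sites: a site $0$, and $N$ blocks of two sites $(i,+)$ and $(i,-)$. Fix a small $\delta'\in(0,1)$ and put $r'=r+\delta'$.

### E.1. Embedding the sites

In each construction, $0\le\rho\le B$. Every block site has $Q$-mass at most $1/N$ and satisfies $|\rho-\rho_*|\le2h$, where $\rho_*\in\{0,1\}$ and $h\le N^{-r'}$. Either $N=1$ or $N\to\infty$, and $2N+1\le n^2$ for large $n$.

Since $G^{-1}$ is Lipschitz, we can write $f=G^{-1}(\rho)=f_1+f_2$. Here $f_1$ is bounded and constant across all block sites, while $f_2$ vanishes at site $0$ and satisfies $|f_2|\le Ch$. We verify (2) with a constant independent of $n$ and $\delta'$.

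**Setting (a).** Represent site $0$ by the uniform law on a fixed cube. Represent the other sites by uniform laws on cubes of side comparable to $N^{-1/d}$. Choose them so that their doubles are disjoint and lie in a second fixed cube, separated from the first. Then $Q$ has a uniformly bounded density, and positions within the cubes carry no information about the site probabilities.

Extend $f_1$ to $\mathbb R^d$ using two fixed smooth compactly supported functions. Extend $f_2$ using translates of one rescaled smooth bump that equals one on a small cube and is supported in its double. For integers $s\ge0$, disjointness gives $\|f_2\|_{H^s}\le C_shN^{s/d}$. Interpolation extends this to real $s\ge0$. For $rd<s<r'd$,
$$
\int|\widehat f_2|^2\hat k^{-2r}\le C_s\|f_2\|_{H^s}^2\to0\qquad(N\to\infty).
$$
The corresponding integral for $f_1$ is bounded by a fixed constant, as is that for $f_2$ when $N=1$. Proposition 4.4(i) gives (2). In particular, these examples satisfy the Fourier source condition itself.

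**Setting (b).** Place the sites at distinct standard basis vectors. Their Gram matrix is $\frac12\{(1-e^{-1})I+e^{-1}\mathbf 1\mathbf 1^\top\}$. Thus any vector $y$ of values has an interpolant of squared RKHS norm at most $C\|y\|^2$. The vector $\mathbf 1$ has one of squared norm at most $2e$.

Use an interpolant of either $f_1$ or $f$ in (2). For $\lambda\le1$, the infimum is at most
$$
C\{\lambda+h^2\min(1,N\lambda)\}\le C(1+h^2N^{2r})\lambda^{2r}\le C\lambda^{2r}.
$$
For $\lambda>1$, use the zero function.

### E.2. Two families of distributions

Both families have parameters $t_1,\dots,t_N\in[0,1/2]$, and we take $h=N^{-r'}$.

**Interior family.** Let $N=\lceil n^{1+\delta'}\rceil$, give site $0$ no mass, and put
$$
Q(i,\pm)=\frac{1\pm t_i}{2N},\qquad P(i,\pm)=\frac{1\pm(t_i+h)}{2N}.
$$
The ratios are $1\pm h/(1\pm t_i)$, so for large $n$ this family belongs to the model in both cases. Since $\phi''(1)=1$,
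$$
\mathcal D_\alpha=\frac{h^2}{N}\sum_{i=1}^Ng(t_i)+O(h^3),\qquad g(t)=\frac1{2(1-t^2)}. \tag{31}
$$

**Boundary family.** In the singular case, let $N=\lceil n^{(1+\delta')/(1+r')}\rceil$ and put
$$
Q(0)=\frac1B,\quad Q(i,\pm)=\frac{1-1/B}{2N},\quad\rho(0)=B-h(B-1),\quad\rho(i,\pm)=h(1\pm t_i).
$$
Then $P=\rho Q$ is a probability measure. For a constant $C_h$ independent of the $t_i$,
$$
\mathcal D_\alpha=C_h+\frac{h^\alpha}N\sum_{i=1}^Ng(t_i),\qquad g(t)=\frac{1-1/B}2\{\phi(1+t)+\phi(1-t)\}. \tag{32}
$$
This also holds for $\alpha=1$, because the terms containing $\log h$ sum to a constant.

Neither function $g$ is a polynomial. For (32), the even Taylor coefficients of $g''$ are nonzero multiples of $\binom{\alpha-2}{2p}$. None vanishes, because $\alpha\notin\{2,3,\dots\}$.

### E.3. Moment matching

Fix an integer $L$ with $\delta'(L+1)>2$. Some divided difference of $g$ of order $L+1$ on $[0,1/2]$ is nonzero. This divided difference is a finitely supported signed measure that annihilates polynomials of degree at most $L$. Normalizing its positive and negative parts gives probability measures $\pi_0,\pi_1$ with equal first $L$ moments and $\int g\,d\pi_0\ne\int g\,d\pi_1$. Define two priors by drawing the $t_i$ independently from $\pi_0$ or from $\pi_1$.

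The law of the block labels of the $2n$ observations, with site $0$ as an additional label, does not depend on the $t_i$. Given the labels, the probability of any pattern of signs is a product over $i$ of polynomials in $t_i$. In the interior family, the degree is at most the number of observations in block $i$. In the boundary family, it is at most the number of $P$-observations there.

The two conditional mixtures therefore coincide whenever all these counts are at most $L$. By a union bound, their total variation distance is at most
$$
N(2n/N)^{L+1}\quad\text{(interior)},\qquad N(nh/N)^{L+1}\quad\text{(boundary)}.
$$
Both are $O(n^{2-\delta'(L+1)})=o(1)$.

By (31), (32) and Chebyshev's inequality, $\mathcal D_\alpha$ concentrates under the two priors around values separated by a fixed multiple of $h^2$ or $h^\alpha$, respectively. Its fluctuations are of smaller order. Thresholding any estimator at the midpoint gives a test between the mixtures, whose two error probabilities sum to $1-o(1)$ or more. Hence the minimax risk is at least $ch^2$ or $ch^\alpha$.

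These bounds have exponents $2r'(1+\delta')$ and $\alpha r'(1+\delta')/(1+r')$. Choosing $\delta'$ small gives the two nonparametric terms in the theorem.

### E.4. The parametric term

Use the interior construction with $N=1$ and $t_1=0$. Compare $h=h_0$ with $h=h_0+n^{-1/2}$, where $h_0>0$ is fixed and small enough that both ratios lie in the permitted range.

The target is $\{\phi(1+h)+\phi(1-h)\}/2-\phi(1)$. Its derivative at $h_0$ is positive by strict convexity, so the two values differ by at least $cn^{-1/2}$. The KL divergence between the two sample laws is bounded by a constant $C$. Every test between laws with KL divergence at most $C$ has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). This gives the lower bound $cn^{-1/2}$ and completes the proof. $\square$
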